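# Two Neurons per Head: A Short Proof of Universal Approximation by Fourier Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Fourier attention, the core layer of the DPOT model of Hao et al. (2024), applies one shared MLP to every Fourier coefficient. The published proof of its universal approximation theorem passes through permutation-equivariant maps, the Sumformer theorem and the universal approximation theorem for MLPs, and is carried out on a fixed mesh. In this paper, we give a direct proof that uses neither of these theorems. Two GELU neurons cancel exactly at every nonzero frequency and return a spatial average up to a known shift and a bounded error. A softmax over finitely many stored examples tolerates both. The resulting network is explicit, has one Fourier attention layer, and approximates the target in its Sobolev norm, hence also in $L^2$. The same argument applies on the torus and on every regular mesh.

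## 1. Introduction

Neural operators learn maps between function spaces, such as solution maps of partial differential equations (PDEs). A basic question about any such architecture is whether it can approximate every continuous operator on compact sets. Hao et al. (2024, Theorem 3.1) state this property for their Fourier attention layers, which build on the mixer of Guibas et al. (2021).

The main challenge is weight sharing. A Fourier neural operator (FNO) has a separate matrix for each frequency, so it can keep or discard any mode. Fourier attention uses the same MLP at all frequencies and is not told which one it is processing. Moreover, the torus has infinitely many frequencies, so a small error at each of them need not give a small error in $L^2$.

Hao et al. (2024, Appendix C) work on a finite mesh. They label its frequencies with a positional channel, approximate a frequency mask by an MLP, and appeal to the universality of Sumformers (Alberti et al., 2023). Their argument does not treat the passage from the mesh to Sobolev spaces.

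**Our approach:** We replace the approximate mask by an exact cancellation. If a channel $c$ is constant in space, then $\hat c(k)=0$ for $k\neq0$. So for any other channel $a$,

$$\sigma\big(\hat a(k)+\hat c(k)\big)-\sigma\big(\hat a(k)-\hat c(k)\big)=0\qquad(k\ne0).$$

What survives at $k=0$ measures the mean of $a$. We choose channels whose means record the squared distances from the input to finitely many stored inputs. A softmax then blends the corresponding stored outputs. Our contributions are the following:

- We prove the theorem from compactness, the density of trigonometric polynomials and two one-line facts about GELU.
- We obtain a stronger conclusion. One layer suffices, its weights lie in $\{0,\pm1\}$, and the error is measured in $H^{s'}$. The orders $s,s'$ may be fractional and the input functions may be unbounded.

## 2. Related Work

We review universality results for neural operators and for attention, and indicate which ideas we borrow.

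### 2.1 Universality of Neural Operators

Operator approximation by neural networks goes back to Chen & Chen (1995a). Kovachki et al. (2021) prove that FNOs are universal between Sobolev spaces on the torus. The closest result to ours is that of Lanthaler et al. (2023), who show that a single spatial average is enough nonlocality. We take this principle from them. Their proof combines an encoder-decoder reduction, mollification and MLP approximation, and their Sobolev statement assumes integer orders and inputs bounded in $L^\infty$. Recent proofs for Transolver (Wen & Mishra, 2026) and for metaplectic neural operators (Abdeljawad & Rezoug, 2026) build on their work. None of these results concerns an MLP shared across frequencies.

### 2.2 Universality of Attention

Alberti et al. (2023) show that one sum over tokens suffices for continuous equivariant maps. Their continuous construction uses the Stone–Weierstrass theorem and the fact that power sums generate the multisymmetric polynomials. Liu et al. (2025) prove the universality of softmax attention in finite dimensions by letting it select the nearest grid point.

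Our Lemma A.1 is this nearest-point argument on a compact set of functions, and we claim no novelty for it. It is a form of the Schauder projection (Schauder, 1930) with normalized kernel weights (Nadaraya, 1964; Watson, 1964). Radial basis approximations of operators appear in Chen & Chen (1995b) and, in normalized form, in Kurz et al. (2024). What we add is that two neurons per head let Fourier attention run this scheme directly.

## 3. Proposed Method

### 3.1 Overview of the Model

We use the model of Hao et al. (2024, Appendix C.1), written on the torus $\mathbb T^d$. A *DPOT* with $L$ layers and $d_h$ channels is

$$\mathcal N=\mathcal Q\circ\mathcal L_L\circ\cdots\circ\mathcal L_1\circ\mathcal R .$$

The lifting $(\mathcal Rv)(x)=R(v(x),x)$ and the projection $(\mathcal Qz)(x)=Q(z(x))$ are given by smooth functions $R$ and $Q$. Each *Fourier attention layer* has the form

$$\mathcal L_l z=z+M_l\Big(\mathcal F^{-1}\big[k\mapsto T_l(\hat z(k))\big]\Big),$$

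where $\hat z=\mathcal Fz$ is the sequence of Fourier coefficients. Here $T_l$ on $\mathbb C^{d_h}$ and $M_l$ on $\mathbb R^{d_h}$ are two-layer MLPs with GELU activation $\sigma$. The same $T_l$ acts at every frequency, and the same $M_l$ acts at every point.

### 3.2 Model Construction

Our network has $L=1$. It depends on two numbers $\beta,B>0$ and on trigonometric polynomials

$$p_j:\mathbb T^d\to\mathbb R^{d_{in}},\qquad q_j:\mathbb T^d\to\mathbb R^{d_{out}},\qquad 1\le j\le J,$$

which serve as stored inputs and outputs. There are $J$ heads, and head $j$ has channels $(a_j,c_j,\ell_j,y_j)\in\mathbb R^3\times\mathbb R^{d_{out}}$.

**Lifting.** Head $j$ is initialized by the following function, which is affine in the input value $u$:

$$R_j(u,x)=\Big(\beta\big(2u\cdot p_j(x)-|p_j(x)|^2\big),\ B,\ 0,\ q_j(x)\Big).\tag{1}$$

**Fourier Attention Layer.** Every head uses the same two MLPs:

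$$\begin{aligned}T_1(a,c,\ell,y)&=\big(0,\ 0,\ \sigma(a+c)-\sigma(a-c),\ 0\big),\\ M_1(a,c,\ell,y)&=\big(0,\ 0,\ \sigma(\ell)-\sigma(-\ell),\ 0\big).\end{aligned}\tag{2}$$

Each has two hidden neurons and no biases. Adding unused neurons makes the weight matrices square.

**Projection.** The output is a softmax average over the heads:

$$Q=\sum_{j=1}^Jw_j(\ell)\,y_j,\qquad w_j(\ell)=\frac{e^{\ell_j}}{\sum_{i=1}^Je^{\ell_i}}.\tag{3}$$

### 3.3 Analysis of Our Construction

**Connections with the original proof.** The idea of extracting the zero frequency with the help of an auxiliary channel is due to Hao et al. (2024). Their channel gives every frequency its own label, whereas ours marks only $k=0$. The table shows what replaces each part of their argument.

| Task | Hao et al. (2024) | This paper |
|---|---|---|
| Prepare the target | Equivariant proxy function | Not needed |
| Approximate the target | Sumformer theorem | Finite cover and softmax |
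| Isolate the zero frequency | MLP approximation theorem | Two neurons, exactly |
| Produce the output | MLP approximation theorem | Formula (3) |
| Domain treated | Fixed mesh | Torus or mesh |

**Theoretical Analysis.** The following result contains Theorem 3.1 of Hao et al. (2024), since the $H^{s'}$ norm dominates the $L^2$ norm. Its complete proof is in Appendix A.

**Theorem 3.1 (Universal approximation by one Fourier attention layer).** *Fix $s,s'\ge0$ and $\varepsilon>0$. Suppose that $\mathcal G:H^s(\mathbb T^d;\mathbb R^{d_{in}})\to H^{s'}(\mathbb T^d;\mathbb R^{d_{out}})$ is continuous and that $K\subset H^s(\mathbb T^d;\mathbb R^{d_{in}})$ is compact. Then some DPOT $\mathcal N$ of the form (1)–(3) maps $H^s$ continuously into $H^{s'}$ and satisfies*

$$\sup_{v\in K}\|\mathcal G(v)-\mathcal N(v)\|_{H^{s'}}\le\varepsilon .$$

Appendix B, which is not needed for this theorem, treats meshes and layers without a skip connection. It also shows that the freedom to choose smooth $R$ and $Q$ is inessential: with two layers, both can be linear, apart from an additive positional encoding.

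## 4. Conclusion

In this paper, we proved the universality of Fourier attention by writing down an approximating network. A constant channel and two neurons remove all nonzero frequencies exactly. The remaining analysis is one estimate for a softmax over a finite cover.

## Broader Impact

This work is theoretical. It concerns what a model can represent and does not certify the accuracy of any trained model.

## A. Proof of Universal Approximation

### A.1 Preliminaries and Definitions

We give $\mathbb T^d$ total measure one; other normalizations only rescale $\varepsilon$. We write $\|\cdot\|$ for the $L^2$ norm and set

$$\hat f(k)=\int_{\mathbb T^d}f(x)e^{-ik\cdot x}\,dx,\qquad \|f\|_{H^s}^2=\sum_{k\in\mathbb Z^d}(1+|k|^2)^s|\hat f(k)|^2 .$$

Thus $\hat f(0)$ is the mean of $f$, and $\mathcal F^{-1}$ sums the Fourier series. Truncating that series shows that real trigonometric polynomials are dense in $L^2$ and in $H^{s'}$.

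The GELU activation is $\sigma(t)=t\Phi(t)$, where $\Phi$ is the standard normal distribution function. With $t_+=\max(t,0)$, we have for real $t$

$$\sigma(t)-\sigma(-t)=t,\qquad 0\le t_+-\sigma(t)\le\tfrac12 .\tag{4}$$

The identity follows from $\Phi(t)+\Phi(-t)=1$. The bounds follow from

$$t_+-\sigma(t)=|t|\,\Phi(-|t|)\le\int_{|t|}^\infty r\,\Phi'(r)\,dr\le(2\pi)^{-1/2}.$$

On complex numbers, $\sigma$ may act on real and imaginary parts separately, or by analytic continuation. Both conventions agree with GELU on $\mathbb R$ and keep the identity in (4), and we use nothing else about them.

### A.2 Proof of the theorem

The proof has three steps. We choose the stored examples, compute the effect of the two neurons, and evaluate the network. We may assume that $K$ is nonempty.

**Step 1.** Choice of the stored examples.

**Lemma A.1 (softmax lookup).** *There are real trigonometric polynomials $p_j,q_j$ $(1\le j\le J)$ and $\beta>0$ with the following property. If $v\in K$, $\ell\in\mathbb R^J$ and $C\in\mathbb R$ satisfy*

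$$\big|\,\ell_j-C+\beta\|v-p_j\|^2\,\big|\le1\quad\text{for all }j,\tag{5}$$

*then $\|\mathcal G(v)-\sum_jw_j(\ell)q_j\|_{H^{s'}}\le\varepsilon$.*

*Proof.* The inclusion of $K$ into $L^2$ is a continuous injection of a compact space, hence a homeomorphism onto its image. So, for the $L^2$ distance, $K$ is compact and $\mathcal G|_K$ is uniformly continuous. Choose $\delta>0$ such that

$$v,v'\in K,\quad\|v-v'\|\le3\delta\quad\Longrightarrow\quad\|\mathcal G(v)-\mathcal G(v')\|_{H^{s'}}\le\varepsilon/4 .$$

By density and compactness, $K$ is covered by finitely many open $L^2$ balls of radius $\delta$ centered at trigonometric polynomials $p_1,\dots,p_J$. We may assume that the $j$-th ball contains a point $v_j\in K$. Choose a trigonometric polynomial $q_j$ with $\|\mathcal G(v_j)-q_j\|_{H^{s'}}\le\varepsilon/4$. Let $D=\max_j\max_{v\in K}\|\mathcal G(v)-q_j\|_{H^{s'}}$, and take $\beta$ so large that $JDe^{2-3\beta\delta^2}\le\varepsilon/2$.

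Now assume (5), and pick $i$ with $\|v-p_i\|<\delta$. Each index $j$ falls into one of two cases.

- If $\|v-p_j\|\le2\delta$, then $\|v-v_j\|\le3\delta$, so $\|\mathcal G(v)-q_j\|_{H^{s'}}\le\varepsilon/2$.
- If $\|v-p_j\|>2\delta$, then (5) gives $w_j(\ell)\le e^{\ell_j-\ell_i}\le e^{2-3\beta\delta^2}$.

The weights are positive and sum to one, so

$$\Big\|\mathcal G(v)-\sum_jw_j(\ell)q_j\Big\|_{H^{s'}}\le\sum_jw_j(\ell)\,\|\mathcal G(v)-q_j\|_{H^{s'}}\le\frac\varepsilon2+JDe^{2-3\beta\delta^2}\le\varepsilon.\qquad\square$$

**Step 2.** Averaging with two neurons.

**Lemma A.2 (cancellation).** *Let $a\in L^2(\mathbb T^d;\mathbb R)$, let $c$ be the constant function $B>0$, and put $\tau(t)=\sigma(t+B)-\sigma(t-B)$. Then*

$$\mathcal F^{-1}\big[\sigma(\hat a+\hat c)-\sigma(\hat a-\hat c)\big]$$

*is the real constant function $\tau(\hat a(0))$. Moreover, $|\tau(t)-t-B|\le\frac12$ for $t\in[-B,B]$.*

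*Proof.* For $k\ne0$ we have $\hat c(k)=0$, so the two terms cancel. At $k=0$ their difference is $\tau(\hat a(0))$. For $t\in[-B,B]$ we have $(t+B)_+-(t-B)_+=t+B$, and the estimate follows from (4). $\square$

**Step 3.** Evaluation of the network.

Take $p_j,q_j,\beta$ from Lemma A.1. For any input $v\in H^s$, the first channel $a_j$ in (1) lies in $L^2$ and has mean

$$t_j(v)=\beta\big(2\langle v,p_j\rangle-\|p_j\|^2\big)=\beta\|v\|^2-\beta\|v-p_j\|^2 .$$

Choose $B>\max_j\max_{v\in K}|t_j(v)|$.

By Lemma A.2, applying $\mathcal F$, $T_1$ and $\mathcal F^{-1}$ to head $j$ gives the constant $(0,0,\tau(t_j(v)),0)$. By (4), $M_1$ leaves it unchanged. After the skip connection, head $j$ holds $(a_j,B,\tau(t_j(v)),q_j)$. Therefore

$$\mathcal N(v)=\sum_jw_j(\ell)\,q_j,\qquad \ell_j=\tau(t_j(v)).$$

The coefficients are continuous in $v$ and the $q_j$ are smooth, so $\mathcal N$ maps $H^s$ continuously into $H^{s'}$. For $v\in K$, the estimate in Lemma A.2 gives (5) with $C=B+\beta\|v\|^2$. Lemma A.1 now yields $\|\mathcal G(v)-\mathcal N(v)\|_{H^{s'}}\le\varepsilon$. This proves Theorem 3.1. $\blacksquare$

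## B. Supplementary Results

### B.1 Regular meshes

The argument also proves the discrete statement considered by Hao et al. (2024, Appendix C.2). Take a regular mesh with $N=n^d$ points, a compact set $K\subset(\mathbb R^{d_{in}})^N$ and a continuous map $\mathcal G:K\to(\mathbb R^{d_{out}})^N$. In Appendix A, read integrals as mesh averages, frequencies modulo $n$, and $\|\cdot\|_{H^{s'}}$ as the maximum norm. Every step remains valid, so one layer achieves $\sup_{v\in K}\|\mathcal G(v)-\mathcal N(v)\|_\infty\le\varepsilon$. For the unitary normalization of the discrete Fourier transform, replace $T_1$ by $\sqrt N\,T_1(\cdot/\sqrt N)$.

### B.2 Layers without a skip connection

Hao et al. (2024, Section 3.4) also write the layer in the bare form $z\mapsto\mathcal F^{-1}[T_1(\hat z)]$. For this form, let $T_1$ additionally output $\sigma(y)-\sigma(-y)=y$ in its last slot. Head $j$ then holds $(0,0,\tau(t_j(v)),q_j)$, so $\mathcal N$ is unchanged. Padding each head with zero channels to width $2d_{out}+2$ keeps the weight matrices square.

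### B.3 Linear lifting and projection

Here we move all nonlinearities into the Fourier attention layers. This variant alone uses the following classical result (Pinkus, 1999, Theorem 4.1). If $\sigma\in C^m(\mathbb R)$ is not a polynomial, $f\in C^m(\mathbb R^n)$ and $E\subset\mathbb R^n$ is compact, then two-layer MLPs approximate $f$ and its partial derivatives of order at most $m$ simultaneously and uniformly on $E$.

**Proposition B.1.** *Under the hypotheses of Theorem 3.1, the same error bound is attained by a DPOT with two layers in which $Q$ is a coordinate projection and $R(u,x)=Au+P(x)$, for a matrix $A$ and a trigonometric polynomial $P$.*

*Proof.* Take $p_j,q_j,\beta$ from Lemma A.1 with accuracy $\varepsilon/2$. Add channels $r_j\in\mathbb R^{d_{in}}$ to each head, and add one output block $o\in\mathbb R^{d_{out}}$. The projection reads $o$. The lifting sets $o=0$ and

$$(r_j,a_j,c_j,\ell_j,y_j)=(u-p_j(x),\,0,\,B,\,0,\,q_j(x)).$$

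For $\eta>0$, define the two-neuron function

$$S_\eta(t)=\sqrt{\frac\pi2}\;\frac{\sigma(\eta t)+\sigma(-\eta t)}{\eta^2}=t^2\int_0^1e^{-\eta^2t^2\theta^2/2}\,d\theta .$$

It is Lipschitz because $\sigma$ is, and it increases to $t^2$ as $\eta\downarrow0$.

In the first layer, let $T_1$ be the identity, using (4). Let $M_1$ write $-\beta\sum_iS_\eta(r_{j,i})$ in slot $a_j$ and zero elsewhere. Then $a_j\in L^2$, and its mean $t_j(v)$ is continuous in $v$. By monotone convergence, $t_j(v)$ decreases to $-\beta\|v-p_j\|^2$ as $\eta\downarrow0$. By Dini's theorem the convergence is uniform on $K$. Fix $\eta$ so that the error is at most $\frac12$ for all $j$, and then fix $B>\max_j\max_{v\in K}|t_j(v)|$.

In the second layer, let $T_2$ act on $(a_j,c_j,\ell_j,y_j)$ as in Section B.2 and output zero elsewhere. Then $M_2$ receives $\ell_j=\tau(t_j(v))$ and $y_j=q_j(x)$. For $v\in K$, Lemma A.2 gives (5) with $C=B$. So the function $f(\ell,y)=\sum_jw_j(\ell)y_j$ would produce an output within $\varepsilon/2$ of $\mathcal G(v)$ in $H^{s'}$.

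As $v$ ranges over $K$ and $x$ over $\mathbb T^d$, the pairs $(\ell,y)$ stay in a compact set $E$. Fix an integer $m\ge s'$. Let $M_2$ write in slot $o$ an MLP that approximates $f$ on $E$ within $\gamma$, together with all derivatives up to order $m$. Since $\ell$ is constant in $x$ and the $q_j$ are fixed and smooth, the chain rule bounds the additional $H^m$ error by a constant times $\gamma$, uniformly in $v\in K$. Taking $\gamma$ small completes the proof. $\square$

## C. Limitations of the work

Like the original theorem, ours is qualitative. The number of heads is the size of a cover of $K$ and may be very large, as may the constants $\beta$ and $B$. We analyze the model as formally defined by Hao et al. (2024, Appendix C.1), which omits the patch embedding, temporal aggregation and group normalization used in their experiments.
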